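# Surrogate Trials for Causal Effects under Markov Equivalence

Claude

*Autonomous unpublished manuscript*

## Abstract

A conditional effect $P_{\mathbf x}(\mathbf y|\mathbf z)$ can be identifiable from observational data and a Markov equivalence class of causal diagrams while $P_{\mathbf x}(\mathbf y)$ is not. We ask how little a randomized trial must record to supply what is missing. First, we show that recording $\mathbf Z$ suffices if and only if the effect on $\mathbf Y$, conditional on its possible ancestors in $\mathbf Z$, is identifiable without the trial. We then allow different subjects to record different variables, and prove a min-max formula for the least measurement cost per subject. A polynomial-time algorithm attains it. The optimum for the whole class equals the optimum for its hardest diagram when that diagram is known. In contrast, if all subjects record the same variables, ignorance of the diagram can multiply the cost by a factor linear in the number of variables.

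## 1 Introduction

Conditional independences determine a causal diagram only up to a Markov equivalence class, which is represented by a partial ancestral graph (PAG). Jaber et al. (2019a) gave a complete algorithm for identifying unconditional effects from a PAG. Jaber et al. (2019b) observed that $P_{\mathbf x}(\mathbf y|\mathbf z)$ is often identifiable when $P_{\mathbf x}(\mathbf y,\mathbf z)$ is not, and gave a sound algorithm for such effects. A complete one followed (Jaber et al., 2022), and Chen and Mooij (2026) extended the theory to selection bias.

In this work, we ask what these additional effects are good for. They all condition on possible descendants of $\mathbf X$, since otherwise $P_{\mathbf x}(\mathbf z)=P(\mathbf z)$ and the joint effect is identifiable too. What they lack is $P_{\mathbf x}(\mathbf z)$, which a trial can provide without ever measuring $\mathbf Y$. This is how surrogate endpoints are used (Prentice, 1989; Athey et al., 2019). Is it the only way in which such a trial can succeed? And how much can be saved if, as in a split questionnaire (Raghunathan and Grizzle, 1995), different subjects record different variables?

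For a known diagram, identification from experiments that record every variable is solved (Lee et al., 2019; Kivva et al., 2022). For partially recorded experiments there are sound procedures (Tikka and Karvanen, 2019; Lee and Bareinboim, 2020), and do-calculus is incomplete for arbitrary marginal inputs (Kivva et al., 2026). Choosing the cheapest *interventions* is NP-hard (Akbari et al., 2022), while the cheapest adjustment sets are minimum cuts (van der Zander et al., 2019). We fix the intervention and choose the *measurements*. Our contributions are the following.

1. We locate everything that a PAG leaves undetermined about an effect in explicit sets of variables, called exposed scopes (Theorem 1).
2. We give a complete criterion for a trial that records one set of variables: it succeeds exactly when a specific conditional effect is identifiable (Theorem 2).
3. We determine the least cost per subject over all trials that record any number of sets, and attain it in polynomial time. In the worst case over the class, knowing the diagram does not lower it (Theorem 3).

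To our knowledge, the criterion and the min-max formula are new even for a known diagram.

## 2 Preliminaries

**Structural Causal Models.** We consider recursive models over measured variables $\mathbf V$, with latent confounders and no selection bias. Variables have finite domains, which are not fixed in advance, and $P(\mathbf v)>0$. A mechanism may ignore some of its arguments.

**Graphical Notions.** In a graph $\mathcal N$, the sets $\mathtt{Pa}(\mathbf C)_{\mathcal N}$ and $\mathtt{An}(\mathbf C)_{\mathcal N}$ include $\mathbf C$. In a PAG, $\mathtt{An}$ denotes possible ancestors. A set is *c-connected* if it is connected by the bi-directed edges within it. The maximal such sets are the *c-components*. A *hedge* for a c-connected set $\mathbf C$ is a nonempty set $\mathbf F$, disjoint from $\mathbf C$, such that $\mathbf C\cup\mathbf F$ is c-connected and each node of $\mathbf F$ has a child in $\mathbf C\cup\mathbf F$ (cf. Shpitser and Pearl, 2006). A hedge consists of ancestors of $\mathbf C$, so in an ancestral graph a single node has none.

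In an undirected graph, $\mathbf Z$ *separates* $\mathbf E$ from $\mathbf Y$ if it meets every path between them. Endpoints and paths of length zero count.

**Identification in Causal Diagrams.** Let $Q[\mathbf W]=P_{\mathbf v\setminus\mathbf w}(\mathbf w)$, which is at least $P(\mathbf v)$ and so is positive. We use three facts about a diagram $\mathcal D$ (Tian and Pearl, 2003).

- $Q[\mathbf W]=\prod_{\mathbf S}Q[\mathbf S]$ over the c-components of $\mathcal D_{\mathbf W}$, and $Q[\mathbf S]$ depends only on $\mathtt{Pa}(\mathbf S)_{\mathcal D}$.
- If $\mathbf W'$ is ancestral in $\mathcal D_{\mathbf W}$, then $Q[\mathbf W']$ is a margin of $Q[\mathbf W]$.
- If a c-connected set $\mathbf S$ has no hedge, then $Q[\mathbf S]$ is identifiable given $\mathcal D$.

**Ancestral Graphs.** The maximal ancestral graph (MAG) of a diagram has the same m-separations and ancestral relations as the diagram. Two nodes are adjacent in it exactly when the diagram has an inducing path between them, that is, a collider path consisting of ancestors of its endpoints (Richardson and Spirtes, 2002). Fix a PAG $\mathcal P$. *The class* consists of the diagrams whose MAGs it represents.

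A *bucket* is a connected component of the circle edges ($\circ\!\!-\!\!\circ$), and nodes in one bucket are *twins*. Let $\mathcal G$ be obtained from $\mathcal P$ by deleting circle edges and turning $\circ\!\!\to$ into $\to$. Parents, children, spouses, c-connectedness and hedges refer to $\mathcal G$ unless another graph is named.

**Proposition 1** (Zhang, 2006, Lemma 3.3.1; Zhang, 2008b, Theorem 2). *(a) Twins have the same parents and the same spouses. (b) The circle edges form a chordal graph. Adding to $\mathcal G$ any acyclic orientation of them without unshielded colliders gives a MAG in the class.*

By (a), no edge of $\mathcal G$ joins twins, and the buckets can be ordered so that all directed edges of $\mathcal G$ point forward. We fix such an order. We call the MAGs in (b) *basic*. In a basic MAG, the parents of a node within its bucket form a clique. Any clique of circle edges can be put first in its bucket, in any order, by maximum cardinality search (Tarjan and Yannakakis, 1984). A node put first is a *root*, and every chordless circle path from a root is directed away from it.

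Let $\mathcal N$ be $\mathcal G$ or a basic MAG. Following Zhang (2008a), an edge $U\to V$ is *visible in $\mathcal N$* if $\mathcal N$ has a path
$$W_0\ast\!\!\to W_1\leftrightarrow\cdots\leftrightarrow W_k=U,\qquad k\ge1, \tag{1}$$
where $W_1,\dots,W_k$ are parents of $V$ in $\mathcal N$, and $W_0\ne V$ is not adjacent to $V$ in $\mathcal P$. Such a path is a *witness*. We say that $U$ *has an invisible edge to* $V$ if they share a circle edge or $U\to V$ is invisible in $\mathcal G$.

## 3 Exposed Scopes

In this section, we split $Q[\mathbf A]$ into a part that is identifiable from the PAG and unknown factors with explicit arguments.

**Definition 1** (Cell, Scope). A *cell* of $\mathbf A\subseteq\mathbf V$ is a set $\mathbf C$ of one of two kinds.

1. A c-component of $\mathcal G_{\mathbf A}$ with at least two nodes. It is *exposed* if it has a hedge in $\mathcal G$, or if a node outside $\mathbf A$ has an invisible edge to some node of $\mathbf C$.
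2. A nonempty clique of circle edges in $\mathbf A$, possibly a single node, with no spouse in $\mathbf A$. It is *exposed* if one node outside $\mathbf A$ has invisible edges to all nodes of $\mathbf C$.

The *scope* of $\mathbf C$ is $\mathtt{Pa}(\mathbf C)_{\mathcal G}\cap\mathbf A$. An *exposed scope* is the scope of an exposed cell. The *scope graph* $\mathcal H$ joins two nodes of $\mathbf A$ when they share a scope.

Invisible edges and hedges are the two obstructions to identification in Jaber et al. (2019a). Definition 1 records which variables each obstruction involves. We begin with the properties of invisible edges that we need.

**Lemma 1.** *In (a)–(c), let $\mathcal N$ be $\mathcal G$ or a basic MAG, let $U\to V$ be invisible in $\mathcal N$, and read all relations in $\mathcal N$.*

*(a) On a path of shape (1) that avoids $V$, the last node that is not a parent of $V$, if any, is a spouse of $V$.*

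*(b) If $T\to U$, then $T\to V$, and this edge is invisible when $T\to U$ is. If $T\leftrightarrow U$, then either $T\leftrightarrow V$, or $T\to V$ is an invisible edge.*

*(c) If $\mathcal N=\mathcal G$, then $U$ has an invisible edge to every twin of $V$.*

*(d) An edge of $\mathcal G$ that is invisible in a basic MAG $\mathcal M$ is invisible in $\mathcal G$. If a root $U$ of $\mathcal M$ has an invisible edge to $V$, then $U\to V$ is invisible in $\mathcal M$.*

*Proof.* (a) Let $W_j$ be that node. By invisibility it is adjacent to $V$ in $\mathcal P$. The edge is not $V\to W_j$, because $W_{j+1}\to V$ and $\mathcal N$ is ancestral. If $\mathcal N=\mathcal G$, it is not a circle edge either, as that would give $W_{j+1}\to W_j$.

(b) By (a), $T$ is a parent or spouse of $V$, and it is a parent if $T\to U$. Suppose $T\to V$ has a witness. The witness avoids $U$, or an initial segment would witness $U\to V$. If $T\leftrightarrow U$, appending $U$ gives a witness for $U\to V$. Suppose instead that $T\to U$ is invisible. The node $W_0$ is not a parent of $U$, or it would be a parent of $V$. So (a), applied to $T\to U$, gives a spouse $W_j$ of $U$, and $W_0,\dots,W_j,U$ witnesses $U\to V$. Both cases contradict invisibility.

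(c) Take a witness for $U\to V'$, where $V'$ is a twin of $V$. Its nodes $W_1,\dots,W_k$ are parents of $V$, so it avoids $V$. By (a), $W_0$ is a parent or spouse of $V$, hence of $V'$, a contradiction.

(d) The first claim holds because $\mathcal G\subseteq\mathcal M$. For the second, take a shortest witness in $\mathcal M$. If its first edge were a circle edge, then $k\geq2$ because $U$ is a root, and $W_0\leftrightarrow W_2$ would shorten it. So it lies in $\mathcal G$. No $W_i$ with $i\ge1$ is a twin of $V$, since then $W_0$ would be adjacent to $V$, or $W_{i-1}$ would be both a parent and a spouse of $V$ in $\mathcal M$. Hence $U\to V$ is a visible edge of $\mathcal G$, a contradiction. ∎

The next lemma refines the pc-component lemma of Jaber et al. (2019b). The MAG in it is a loyal equivalent graph in the sense of Zhang and Spirtes (2005).

**Lemma 2.** *For each diagram $\mathcal D$ in the class, there is a basic MAG $\mathcal M$ containing its directed edges with the following property. Each set $\mathbf S$ that is c-connected in $\mathcal D$ has a subset $\mathbf S^*$, c-connected in $\mathcal G$, such that every node of $\mathbf S\setminus\mathbf S^*$ has a directed edge into $\mathbf S^*$ that is invisible in $\mathcal M$. Consequently, $\mathtt{Pa}(\mathbf S)_{\mathcal D}\subseteq\mathtt{Pa}(\mathbf S^*)_{\mathcal M}$.*

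*Proof.* Orient the circle edges by a topological order of $\mathcal D$. An unshielded collider of this orientation would be one in the MAG of $\mathcal D$, and its arrowheads would appear in $\mathcal P$. So we obtain a basic MAG $\mathcal M$. If $U\to V$ is in $\mathcal D$, the corresponding edge of $\mathcal P$ has no arrowhead at $U$, so $U\to V$ is in $\mathcal M$.

Suppose $\mathcal D$ has a collider walk between distinct nodes $U,V$ within $\mathtt{An}(\{U,V\})_{\mathcal M}$. Then they are m-connected given the rest of that set, in $\mathcal D$ and hence in $\mathcal M$. The connecting path in $\mathcal M$ is inducing, so $U$ and $V$ are adjacent in $\mathcal M$.

Write $U\sim V$ if there is such a walk with only bi-directed edges. If $U\sim V$ and $U\to V$ is in $\mathcal M$, this edge is invisible in $\mathcal M$. Otherwise, replace each edge of a witness by an inducing path of $\mathcal D$. Arrowheads at its ends are retained, since non-ancestors in $\mathcal M$ are non-ancestors in $\mathcal D$. Appending the walk from $U$ to $V$ gives a collider walk from $W_0$ to $V$ within $\mathtt{An}(\{W_0,V\})_{\mathcal M}$, contradicting non-adjacency.

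By concatenation, if $T\sim U\sim V$, $T\neq V$, and $U$ is an $\mathcal M$-parent of $T$ or $V$, then $T\sim V$. Call $U\in\mathbf S$ a *top* if no $V\in\mathbf S$ has $U\sim V$ and $U\to V$ in $\mathcal M$. For any other $U$, the topologically last such $V$ is a top, by concatenation. On a shortest $\sim$-chain in $\mathbf S$ between two tops, no node is an $\mathcal M$-parent of a neighbor, so the chain is a bi-directed path of $\mathcal G$. Let $\mathbf S^*$ be the c-component of $\mathcal G_{\mathbf S}$ containing the tops. The last claim follows from Lemma 1(b). ∎

For a union of buckets $\mathbf W$, the *blocks* of $\mathbf W$ are its components under bi-directed and circle edges. A block with more than one bucket is *large*. By Proposition 1(a), any subset of a large block that meets all its buckets is c-connected. Let $\bar{\mathbf A}$ be the union of the buckets that meet $\mathbf A$. A large block $\mathbf K$ of $\bar{\mathbf A}$ contains exactly one cell, $\mathbf K\cap\mathbf A$. In any other block $\mathbf K$, the cells are the cliques of $\mathbf K\cap\mathbf A$.

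**Lemma 3.** *In Lemma 2, let $\mathbf S\subseteq\bar{\mathbf A}$, and let $\mathbf K$ be the block of $\bar{\mathbf A}$ containing $\mathbf S^*$. Then $\mathtt{Pa}(\mathbf S)_{\mathcal D}\cap\mathbf A$ lies in the scope of a cell in $\mathbf K$. If $\mathbf S\not\subseteq\mathbf A$, the cell can be chosen exposed.*

*Proof.* It suffices to cover $\mathtt{Pa}(\mathbf S^*)_{\mathcal M}\cap\mathbf A$. If $\mathbf K$ is large, take the cell $\mathbf K\cap\mathbf A$. When $\mathbf K\not\subseteq\mathbf A$, a circle edge exposes it. When $\mathbf K\subseteq\mathbf A$, any node of $\mathbf S\setminus\mathbf A$ exposes it, by Lemmas 2 and 1(d).

Otherwise $\mathbf S^*$ is a single node. Let $\mathbf L$ be the clique formed by this node and its $\mathcal M$-parents in $\mathbf K$.

- If $\mathbf L\subseteq\mathbf A$, take $\mathbf L$. Any node of $\mathbf S\setminus\mathbf A$ lies outside $\mathbf K$ and exposes $\mathbf L$, by Lemma 1(c,d).
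- If $\mathbf L$ is partly in $\mathbf A$, take $\mathbf L\cap\mathbf A$. Any node of $\mathbf L\setminus\mathbf A$ exposes it.
- If $\mathbf L$ misses $\mathbf A$, take a node of $\mathbf K\cap\mathbf A$ with a circle edge to $\mathbf K\setminus\mathbf A$. ∎

For a union of buckets $\mathbf K\subseteq\mathbf W$, let $\mathrm{cl}_{\mathbf W}(\mathbf K)$ consist of $\mathbf K$ and the buckets of $\mathbf W$ that have an invisible edge to $\mathbf K$. When $\mathbf K$ is a block of $\mathbf W$, Proposition 1(a) and Lemma 1(b,c) give two properties.

- **(C1)** A node of $\mathbf W$ that is a spouse of, or has an invisible edge to, a node of $\mathrm{cl}_{\mathbf W}(\mathbf K)$ belongs to $\mathrm{cl}_{\mathbf W}(\mathbf K)$.
- **(C2)** A node with a child in $\mathrm{cl}_{\mathbf W}(\mathbf K)$ has a child in $\mathbf K$.

The following proof uses a form of the bucket removal of Jaber et al. (2018).

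**Lemma 4.** *Let $\mathbf K$ be a bucket, or a c-connected union of buckets with no hedge. Then $Q[\mathrm{cl}_{\mathbf V}(\mathbf K)]$ is identifiable from $\mathcal P$.*

*Proof.* Put $\mathbf U=\mathrm{cl}_{\mathbf V}(\mathbf K)$. Starting from $Q[\mathbf V]=P$, it suffices to remove one bucket outside $\mathbf U$ from any union of buckets $\mathbf W\supsetneq\mathbf U$. Call a bucket $\mathbf B\subseteq\mathbf W$ *removable* if it has no invisible edge to $\mathbf W\setminus\mathbf B$ and its block contains no proper descendant of $\mathbf B$ in $\mathcal G_{\mathbf W}$.

For such a bucket, let $\mathbf N$ be $\mathbf W$ without those proper descendants. Take any $\mathcal D$ and $\mathcal M$ as in Lemma 2. Both $\mathbf N$ and $\mathbf N\setminus\mathbf B$ are ancestral in $\mathcal M_{\mathbf W}$, hence in $\mathcal D_{\mathbf W}$. If a c-component $\mathbf S$ of $\mathcal D_{\mathbf W}$ meets $\mathbf B$, so does $\mathbf S^*$, since no invisible edge goes from $\mathbf B$ to $\mathbf W\setminus\mathbf B$. Thus $\mathbf S^*$ lies in the block of $\mathbf B$, and $\mathbf S\subseteq\mathbf N$. Therefore
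$$\frac{Q[\mathbf W]}{Q[\mathbf W\setminus\mathbf B]}=\prod_{\mathbf S:\,\mathbf S\cap\mathbf B\ne\emptyset}\frac{Q[\mathbf S]}{Q[\mathbf S\setminus\mathbf B]}=\frac{Q[\mathbf N]}{Q[\mathbf N\setminus\mathbf B]}. \tag{2}$$
The right side is a ratio of margins of $Q[\mathbf W]$. This gives $Q[\mathbf W\setminus\mathbf B]$ by a formula independent of $\mathcal D$.

Suppose no bucket of $\mathbf W\setminus\mathbf U$ is removable. Let $\mathbf K'$ be the block of $\mathbf W$ containing $\mathbf K$, so that $\mathbf U\subseteq\mathrm{cl}_{\mathbf W}(\mathbf K')$. Every bucket of $\mathbf W\setminus\mathbf U$ has an invisible edge to a later bucket of $\mathbf W$, or shares a block with one. Backward induction and (C1) give $\mathbf W=\mathrm{cl}_{\mathbf W}(\mathbf K')$. Since $\mathbf W\neq\mathbf U$, we have $\mathbf K'\ne\mathbf K$.

Every bucket of $\mathbf K'\setminus\mathbf K$ has a node with a child in $\mathbf W$, because it lies in $\mathbf U$ or is not removable. Choose one such node per bucket. By (C2), each has a child in $\mathbf K'$. By Proposition 1(a), these nodes form a hedge for $\mathbf K$, or for a single node of $\mathbf K$ if $\mathbf K$ is a bucket. Both are impossible. ∎

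**Theorem 1.** *For every $\mathbf A\subseteq\mathbf V$, there is a positive function $R$, computable from $\mathcal P$ and $P$, with the following property. In every model in the class, and for every fixed value of $\mathbf V\setminus\mathbf A$, the function $R$ is a product of positive functions of scopes, and*
$$Q[\mathbf A]=R\cdot\prod_{\text{exposed scopes }\mathbf E}g_{\mathbf E}(\mathbf e) \tag{3}$$
*for some positive functions $g_{\mathbf E}$.*

*Proof.* Let $\mathcal D$ be the diagram of the model. List the buckets of $\bar{\mathbf A}$ in order, and let $\mathbf W_j$ be the union of the first $j$. Then
$$Q[\mathbf A]=\frac{Q[\mathbf A]}{Q[\bar{\mathbf A}]}\prod_j\rho_j,\qquad \rho_j=\frac{Q[\mathbf W_j]}{Q[\mathbf W_{j-1}]}.$$
The first ratio is the product of $Q[\mathbf S\cap\mathbf A]/Q[\mathbf S]$ over the c-components $\mathbf S\not\subseteq\mathbf A$ of $\mathcal D_{\bar{\mathbf A}}$. By Lemma 3, each term is a function of an exposed scope.

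Fix $j$. Write $\mathbf W=\mathbf W_j$, let $\mathbf B$ be its last bucket, and let $\mathbf K\subseteq\hat{\mathbf K}$ be the blocks of $\mathbf B$ in $\mathbf W$ and in $\bar{\mathbf A}$. The first equality in (2), which holds for any bucket, expresses $\rho_j$ through the c-components $\mathbf S$ of $\mathcal D_{\mathbf W}$ that meet $\mathbf B$. Since $\mathbf B$ is last, each $\mathbf S^*$ meets $\mathbf B$. Hence $\mathbf S^*\subseteq\mathbf K$ and $\mathbf S\subseteq\mathbf U:=\mathrm{cl}_{\mathbf W}(\mathbf K)$. It follows that $\rho_j=Q[\mathbf U]/\sum_{\mathbf b}Q[\mathbf U]$. By Lemma 3, $\rho_j$ factorizes over the scopes of cells in $\hat{\mathbf K}$.

Call $j$ *good* if no node outside $\mathbf W$ has an invisible edge to $\mathbf K$, and $\mathbf K$ is a bucket or has no hedge. Then $\mathbf U=\mathrm{cl}_{\mathbf V}(\mathbf K)$, and Lemma 4 identifies $\rho_j$. Let $R$ be the product of the good $\rho_j$.

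It remains to show that every cell in $\hat{\mathbf K}$ is exposed when $j$ is not good. A node outside $\mathbf W$ with an invisible edge to $\mathbf K$ precedes $\mathbf B$, so it lies outside $\bar{\mathbf A}$. It exposes these cells by Lemma 1(c). If instead $\mathbf K$ is large and has a hedge $\mathbf F$, then $\mathbf F\not\subseteq\mathbf W$, because $\mathbf K$ is a block. Since $\mathbf F$ consists of ancestors of $\mathbf K$, also $\mathbf F\not\subseteq\bar{\mathbf A}$. Replacing nodes of $\hat{\mathbf K}$ by twins in $\mathbf A$ shows that $\mathbf F\setminus\hat{\mathbf K}$ is a hedge for $\hat{\mathbf K}\cap\mathbf A$. ∎

## 4 Surrogate Trials

Fix disjoint sets $\mathbf X$ and $\mathbf Y$. From now on, scopes and $\mathcal H$ refer to
$$\mathbf A=\mathtt{An}(\mathbf Y)_{\mathcal P_{\mathbf V\setminus\mathbf X}}.$$
This set is ancestral in $\mathcal D_{\mathbf V\setminus\mathbf X}$ for every $\mathcal D$ in the class, so $P_{\mathbf x}(\mathbf a)=Q[\mathbf A]$.

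**Definition 2** (Design). A *design* is a finite family of *panels* $\mathbf Z_i\subseteq\mathbf V\setminus\mathbf X$. It is *sufficient given $\mathcal P$* if any two models in the class that agree on $P(\mathbf v)$ and on all $P_{\mathbf x}(\mathbf z_i)$, for all $\mathbf x$, agree on $P_{\mathbf x}(\mathbf y)$ for all $\mathbf x$. It is *sufficient given $\mathcal D$* if this holds for any two models with diagram $\mathcal D$.

In words, each subject receives a random treatment and is measured on one randomly assigned panel.

We first derive a necessary condition in a single diagram. Let $\mathcal H(\mathcal D,\mathbf N)$ join two nodes of $\mathbf N$ when both lie in $\mathtt{Pa}(\mathbf S)_{\mathcal D}$ for a c-component $\mathbf S$ of $\mathcal D_{\mathbf N}$. The proof combines the parity models of Shpitser and Pearl (2006) with an idea from secure communication (Jain, 2004): each panel is an eavesdropper, and is defeated by keys placed along a path that it does not see.

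**Proposition 2.** *Let $\mathcal D$ be any diagram, let $\mathbf A'=\mathtt{An}(\mathbf Y)_{\mathcal D_{\mathbf V\setminus\mathbf X}}$, and let a c-component $\mathbf S$ of $\mathcal D_{\mathbf A'}$ have a hedge $\mathbf F$ in $\mathcal D$. Every design that is sufficient given $\mathcal D$ has a panel separating $\mathtt{Pa}(\mathbf S)_{\mathcal D}\cap\mathbf A'$ from $\mathbf Y$ in $\mathcal H(\mathcal D,\mathbf A')$.*

*Proof.* Suppose that for each $i$, a path $V_{i,0},\dots,V_{i,m_i}$ from that set to $\mathbf Y$ avoids $\mathbf Z_i$. We build two models on $\mathcal D$, indexed by $\theta\in\{0,1\}$. The value of a node is the vector of bits it *holds*, and sums are modulo 2. A *coin* is a fresh uniform exogenous bit. A *noise bit* is a fresh exogenous bit equal to 1 with probability $1/4$.

A c-component of $\mathcal D_{\mathbf A'}$ can *publish* a sum of inputs available to its nodes, as follows. Put a coin on each edge of a bi-directed spanning tree of the component. Each node holds a *share*, equal to its input plus its incident coins, and one node also adds a noise bit. Given the other exogenous variables, the shares are uniform subject to their sum being the published sum plus the noise. The models have four parts.

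1. **Keys.** Node $V_{i,j}$ holds a coin $r_{i,j}$. For each edge of each path, a c-component responsible for that edge publishes $r_{i,j}+r_{i,j+1}$. Each key is input by its holder or by a child of its holder.
2. **Hedge.** Choose bi-directed edges that form a spanning tree of $\mathbf S\cup\mathbf F$ with $\mathbf S$ contracted, and put a *hedge coin* on each. Each node of $\mathbf F$ selects one child in $\mathbf S\cup\mathbf F$. For $V\in\mathbf S\cup\mathbf F$, let $h_V$ be the sum of its incident hedge coins and the bits $h_W$ of the nodes $W$ that selected it. Nodes of $\mathbf F$ hold $h_V$. Put $\delta=\sum_{V\in\mathbf S}h_V$.
3. **Secret.** The component $\mathbf S$ publishes $\theta\delta+\sum_i r_{i,0}$.
4. **Copies.** Every share is copied to $\mathbf Y$ along a directed path of $\mathcal D_{\mathbf A'}$, with a noise bit added at each step.

A node with nothing to hold holds an unrelated coin.

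Without intervention, each hedge coin enters $\delta$ twice, so $\delta=0$ and the models have the same $P$. This distribution is positive. Indeed, the hedge coins map bijectively to $(h_V)_{V\in\mathbf F}$, the keys are uniform, and shares and copies have full conditional support.

Under $do(\mathbf x)$, $\delta$ depends only on $\mathbf x$ and the hedge coins. Fix $i$ and add $\delta$ to all keys on path $i$. This preserves the exogenous distribution and the sums in part 1, and turns the sum in part 3 for $\theta=0$ into that for $\theta=1$. Hence the hedge bits, the keys on the other paths and all published sums have the same joint law in both models. The same then holds with shares and copies included. Since $\mathbf Z_i$ holds no key on path $i$, the models agree on $P_{\mathbf x}(\mathbf z_i)$.

The set $\mathbf F$ meets $\mathbf X$, since otherwise $\mathbf F\subseteq\mathbf A'$ and $\mathbf S$ would not be a c-component. Flipping the hedge bit of the topologically last node of $\mathbf F\cap\mathbf X$ flips $\delta$. So $P_{\mathbf x}(\delta=1)>0$ for some $\mathbf x$. Now $\mathbf Y$ holds the keys $r_{i,m_i}$ and the final copy of every share. Their sum telescopes to $\theta\delta+\varepsilon$, where $\varepsilon$ is a sum of noise bits. Since $\varepsilon$ is independent of $\delta$ and is not uniform, the models disagree on $P_{\mathbf x}(\mathbf y)$. ∎

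The two models can be made faithful to $\mathcal D$. Pair each variable with its counterpart in one independent, positive, faithful model on $\mathcal D$, which exists by Meek (1995).

To pass to a PAG, we need one diagram that serves for all panels at once, although no diagram need make every node of $\mathbf A$ an ancestor of $\mathbf Y$.

**Proposition 3.** *For every exposed scope $\mathbf E$, there is a diagram $\mathcal D^{\mathbf E}$ in the class such that every design that is sufficient given $\mathcal D^{\mathbf E}$ has a panel separating $\mathbf E$ from $\mathbf Y$ in $\mathcal H$.*

*Proof.* Let $\mathbf E$ be the scope of an exposed cell $\mathbf C$, and fix a reason for its exposure: a hedge, or a node $X\notin\mathbf A$. Call a c-connected set *marked* if it has a hedge in the first case, and if $X$ has an invisible edge to it in the second.

Choose a basic MAG $\mathcal M$ in which $X$, if defined, is a root. If $\mathbf C$ is a clique, put it first in its bucket, directly after $X$ if they are twins. Then $\mathbf E\subseteq\mathtt{Pa}(\mathbf S)_{\mathcal M}$ for a marked c-component $\mathbf S$ of $\mathcal M_{\mathbf A}$, namely $\mathbf C$ or the last node of $\mathbf C$. In the same way every scope lies in the parent set of a c-component, so $\mathcal H\subseteq\mathcal H(\mathcal M,\mathbf A)$. Let $\mathbf A'=\mathtt{An}(\mathbf Y)_{\mathcal M_{\mathbf V\setminus\mathbf X}}\subseteq\mathbf A$. We need two facts.

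(i) *Every node of $\mathbf A$ is joined to $\mathbf A'$ by a circle path within $\mathbf A$, possibly of length zero.* This holds on $\mathbf Y$ and passes to circle neighbors outside $\mathbf X$. It passes to parents outside $\mathbf X$ because they are parents of the twin in $\mathbf A'$.

(ii) *If $X$ has an invisible edge to $V\in\mathbf A$, it has one to a node of $\mathbf A'$ in the bucket of $V$.* For an edge of $\mathcal G$, use (i) and Lemma 1(c). For a circle edge, take a shortest circle path from $X$ to $\mathbf A'$ whose other nodes are in $\mathbf A$. It is chordless, hence directed away from $X$, so its second node is in $\mathbf A'$.

We now delete the nodes of $\mathbf A\setminus\mathbf A'$ in reverse topological order of $\mathcal M$. Let $\mathbf N$ be the current set, $V$ the next node, and $\mathbf K$ its c-component in $\mathcal M_{\mathbf N}$. As $V$ has no child in $\mathcal M_{\mathbf N}$, its neighbors in $\mathcal H(\mathcal M,\mathbf N)$ are the other nodes of $\mathtt{Pa}(\mathbf K)_{\mathcal M}\cap\mathbf N$. We claim that they lie in $\mathtt{Pa}(\mathbf K')_{\mathcal M}$ for a c-component $\mathbf K'$ of $\mathcal M_{\mathbf N\setminus\{V\}}$, which is marked if $\mathbf K$ is.

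- If $|\mathbf K|\ge2$, all twins of $V$ in $\mathbf N$ lie in $\mathbf K$, and one exists by (i). Take $\mathbf K'=\mathbf K\setminus\{V\}$. A mark persists by (ii), or with the same hedge.
- If $\mathbf K=\{V\}$ and $V$ has twins in $\mathbf N$ that are its $\mathcal M$-parents, these form a clique. Let $\mathbf K'$ consist of the last one. A mark persists by Lemma 1(c) if $X$ is not a twin of $V$. Otherwise $X$ is also an $\mathcal M$-parent of $V$ in its bucket, and so has a circle edge to $\mathbf K'$.
- In the remaining case, let $\mathbf K'$ consist of a twin of $V$ in $\mathbf A'$, chosen by (ii) if $\mathbf K$ is marked.

Other c-components are unchanged. Replace $\mathbf S$ by $\mathbf K'$ if $\mathbf S=\mathbf K$. By the claim, a path from $\mathtt{Pa}(\mathbf S)_{\mathcal M}$ to $\mathbf Y$ remains one when $V$ is omitted. We end with a marked c-component $\mathbf S$ of $\mathcal M_{\mathbf A'}$ such that any set separating $\mathtt{Pa}(\mathbf S)_{\mathcal M}\cap\mathbf A'$ from $\mathbf Y$ in $\mathcal H(\mathcal M,\mathbf A')$ separates $\mathbf E$ from $\mathbf Y$ in $\mathcal H$.

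If $\mathbf S$ has a hedge, apply Proposition 2 to $\mathcal D^{\mathbf E}=\mathcal M$. Otherwise, by Lemma 1(d), $X\to V$ is invisible in $\mathcal M$ for some $V\in\mathbf S$. Form $\mathcal D^{\mathbf E}$ by adding $X\leftrightarrow V$. Then $\{X\}$ is a hedge for $\mathbf S$ in this diagram, and Proposition 2 applies again.

It remains to check that this diagram is in the class (cf. Zhang, 2008a). The m-separations of a diagram are determined by its ancestral sets $\mathbf N$ and their augmented graphs, which are the graphs $\mathcal H(\cdot,\mathbf N)$ (Richardson, 2003). The new edge preserves ancestral sets. If it merges distinct c-components $\mathbf K_X\ni X$ and $\mathbf K_V\ni V$ of such a set, Lemma 1(a) gives $\mathtt{Pa}(\mathbf K_X)_{\mathcal M}\subseteq\mathtt{Pa}(\mathbf K_V)_{\mathcal M}$. So no augmented graph changes. ∎

We can now settle the case of one panel, which may overlap $\mathbf Y$.

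**Theorem 2.** *For a panel $\mathbf Z$, the following are equivalent.*

*(a) $\{\mathbf Z\}$ is sufficient given $\mathcal P$.*

*(b) $\{\mathbf Z\}$ is sufficient given each diagram in the class.*

*(c) $\mathbf Z$ separates every exposed scope from $\mathbf Y$ in $\mathcal H$.*

*(d) The conditional effect $P_{\mathbf x}(\mathbf y\setminus\mathbf z\mid\mathbf z\cap\mathbf a)$ is identifiable from $\mathcal P$ and $P$ alone.*

*Proof.* Clearly (a) implies (b), and (b) implies (c) by Proposition 3. Assume (c), and let $\mathbf T$ be the set of nodes reachable from $\mathbf Y\setminus\mathbf Z$ in $\mathcal H-\mathbf Z$. A scope that meets $\mathbf T$ lies in $\mathbf T\cup\mathbf Z$ and is not exposed. By (3), $P_{\mathbf x}(\mathbf t\mid\mathbf z\cap\mathbf a)$ equals the same conditional of $R$, normalized over $\mathbf A$. This gives (d). Finally, multiplying the effect in (d) by $P_{\mathbf x}(\mathbf z\cap\mathbf a)$ and summing gives (a). ∎

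We turn to several panels. Give each variable a cost $c(V)\in[0,\infty]$, where $\infty$ means that it cannot be recorded, and let $c(\mathbf Z)=\sum_{V\in\mathbf Z}c(V)$. The *burden* of a design is $\max_i c(\mathbf Z_i)$, the most that is spent on any subject. Let $b(\mathcal P)$ and $b(\mathcal D)$ be the least burdens of sufficient designs. Let $\lambda(\mathbf E)$ be the least cost of a set separating $\mathbf E$ from $\mathbf Y$ in $\mathcal H$. An empty maximum is zero.

Separating each exposed scope by some panel is necessary, but it is not sufficient (Section 4.1). The difficulty is that the regions cut off by different panels may overlap. Algorithm 1 makes them disjoint by uncrossing, as Svitkina and Tardos (2004) do for multiway cuts. For a sublist $J$ of its list $\Phi$, the *boundary* $\partial J$ is the set of nodes that lie both in an entry of $J$ and in an entry outside $J$.

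---

**Algorithm 1** PANELS$(\mathbf X,\mathbf Y,c)$ given PAG $\mathcal P$

**Output:** a sufficient design of least burden

1. Let $\Phi$ list the scopes of the maximal cells, the scopes of the maximal exposed cells, and $\mathbf Y$ as one extra entry.
2. For each exposed scope $\mathbf E$ in $\Phi$, find a cheapest $\mathbf Z$ separating $\mathbf E$ from $\mathbf Y$. Form a group $J$ consisting of $\mathbf E$ and all entries that contain a node reachable from $\mathbf E\setminus\mathbf Z$ in $\mathcal H-\mathbf Z$.
3. While two groups $J,J'$ intersect: if $c(\partial(J\setminus J'))\le c(\partial J)$, replace $J$ by $J\setminus J'$; otherwise replace $J'$ by $J'\setminus J$.
4. Return the boundaries of the groups.

---

**Theorem 3.** *For every PAG, all disjoint $\mathbf X,\mathbf Y$, and all costs,*
$$b(\mathcal P)\;=\;\max_{\text{exposed scopes }\mathbf E}\lambda(\mathbf E)\;=\;\max_{\mathcal D\text{ in the class}}b(\mathcal D).$$
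*When this value is finite, Algorithm 1 attains it, in polynomial time for rational costs.*

*Proof.* Let $\lambda^*$ be the middle quantity. Proposition 3 gives $\lambda(\mathbf E)\le b(\mathcal D^{\mathbf E})$, so $\lambda^*\le\max_{\mathcal D}b(\mathcal D)\le b(\mathcal P)$. It remains to analyze the algorithm when $\lambda^*<\infty$.

*Burden.* In line 2, no reachable node is in $\mathbf Y$, so the extra entry is in no group. If a node lies in an entry of $J$ and not in $\mathbf Z$, it is reachable, and all entries containing it are in $J$. Hence $\partial J\subseteq\mathbf Z$ and $c(\partial J)\le\lambda^*$. Next,
$$c(\partial(J\setminus J'))+c(\partial(J'\setminus J))\le c(\partial J)+c(\partial J').$$
Indeed, a node in one of the left boundaries is in at least one of the right boundaries, and a node in both is in both. So line 3 never raises a boundary cost. It preserves the union of the groups and lowers their total size. We end with disjoint groups $J_i$ that cover the exposed scopes in $\Phi$, and panels $\mathbf Z_i=\partial J_i$ of cost at most $\lambda^*$.

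*Sufficiency.* Fix $\mathbf x$, and take two models in the class that agree on $P$ and on the panels. Assign each factor in (3) to a scope in $\Phi$ that contains its arguments, using exposed scopes for the $g_{\mathbf E}$. Use the same factorization of $R$ for both models. Then the models share all factors outside the groups.

Call a node *interior* to $J_i$ if all entries containing it are in $J_i$. Interior nodes lie in neither $\mathbf Y$ nor any panel. Summing them out of $P_{\mathbf x}(\mathbf a)$ leaves positive distributions
$$p=\phi\prod_i\psi_i(\mathbf z_i),\qquad p'=\phi\prod_i\psi_i'(\mathbf z_i),$$
with a common $\phi$. As in the uniqueness theorem for log-linear models (Birch, 1963),
$$\sum(p-p')\log\frac{p}{p'}=\sum_i\sum_{\mathbf z_i}\big(p(\mathbf z_i)-p'(\mathbf z_i)\big)\log\frac{\psi_i(\mathbf z_i)}{\psi_i'(\mathbf z_i)}=0. \tag{4}$$
Each term on the left is nonnegative, and vanishes only where $p=p'$. So $p=p'$, and the models agree on $P_{\mathbf x}(\mathbf y)$.

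*Running time.* Visibility is a reachability test. To test $\mathbf C$ for a hedge, start from $\mathbf V$ and repeatedly delete nodes outside $\mathbf C$ that, in the remaining graph, have no child or no bi-directed path to $\mathbf C$. A hedge exists exactly when a node outside $\mathbf C$ survives. A chordal graph has at most as many maximal cliques as nodes, and they can be listed in polynomial time. Applying this once to $\mathbf A$ and once for each exposing node gives $|\Phi|=O(|\mathbf V|^2)$. Line 2 uses one maximum flow per group, and line 3 runs at most $|\Phi|^2$ times. ∎

The proof also shows how to compute the effect without knowing the diagram. Fix $\mathbf x$ and any value of the other nodes outside $\mathbf A$. Normalize $R$ over $\mathbf A$, and apply iterative proportional fitting to the trial margins $P_{\mathbf x}(\mathbf z_i)$. Since a positive distribution with these margins exists, the iteration converges to one of the form $R\prod_i f_i(\mathbf z_i)$ (Csiszár, 1975). Equation (4) applies to this limit, so its $\mathbf Y$-margin is $P_{\mathbf x}(\mathbf y)$.

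### 4.1 Illustrative Examples

**The cost of using one panel.** Let $\mathcal P$ have edges $X\circ\!\!-\!\!\circ Z_i\to Y$ for $i=1,\dots,n$, where $n\ge2$. Let $c(Z_i)=1$ and $c(Y)=\infty$. The exposed scopes are the singletons $\{Z_i\}$, and each is adjacent to $Y$ in $\mathcal H$. By Theorem 2, a single panel must contain all $n$ surrogates. By Theorem 3, $b(\mathcal P)=1$, and (3) yields
$$P_x(y)=\sum_{\mathbf z}P(y|\mathbf z)\prod_iP_x(z_i).$$
In any diagram in the class, at most one $Z_i$ has an edge into $X$, because the $Z_i$ are separated by $X$. For every other $j$, each back-door path from $X$ to $Z_j$ has a collider at $Y$, so $P_x(z_j)=P(z_j|x)$. Given the diagram, one panel of cost at most 1 therefore suffices. With one panel, ignorance of the diagram costs a factor of $n$, and splitting the trial removes this factor.

**Why the groups must be uncrossed.** Let $\mathcal P$ have edges $X_i\circ\!\!\to Z_i\to Y$ for $i=1,2,3$, and
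$$Z_1\leftarrow\!\!\circ\,W_1\circ\!\!\to Z_3\leftarrow\!\!\circ\,W_2\circ\!\!\to Z_2.$$
The exposed scopes are $\{Z_1,W_1\}$, $\{Z_2,W_2\}$ and $\{Z_3,W_1,W_2\}$. Each is separated from $Y$ by one of the panels $\{Z_1,Z_3,W_2\}$ and $\{Z_2,Z_3,W_1\}$. Yet this design is not sufficient.

To see this, let $W_1,W_2$ be coins, let $Y=Z_1+Z_2+Z_3$ plus a noise bit, and set
$$Z_1=W_1+\alpha_1,\qquad Z_2=W_2+\alpha_2,\qquad Z_3=W_1+W_2+\alpha_3.$$
Here $X_i$ equals a coin $U_i$ shared with $Z_i$, and $\alpha_i$ is a noise bit plus $\tau_i(X_i+U_i)$, for an independent bit $\tau_i$. The law of $\tau_i$ does not affect $P$. Under $do(\mathbf x)$, it can give $a_i=\mathbb E(-1)^{\alpha_i}$ any value in $[0,\frac12]$. The two panel distributions depend only on $a_1a_3$ and $a_2a_3$, while $P_{\mathbf x}(y)$ determines $a_1a_2a_3$. So the choices $(\frac12,\frac12,\frac14)$ and $(\frac14,\frac14,\frac12)$ give the same data and different effects.

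### 4.2 Expressiveness

The first corollary strengthens the known completeness results for conditional effects: a non-identifiable conditional effect stays so even when the interventional probabilities of all strata are supplied.

**Corollary 1.** *For disjoint $\mathbf X,\mathbf Y,\mathbf Z$, the effect $P_{\mathbf x}(\mathbf y|\mathbf z)$ is identifiable from $\mathcal P$, $P$ and $P_{\mathbf x}(\mathbf z)$ if and only if it is identifiable from $\mathcal P$ and $P$.*

*Proof.* Apply Theorem 2 with outcome set $\mathbf Y\cup\mathbf Z$ and panel $\mathbf Z$. ∎

**Corollary 2.** *If $\mathbf Y=\mathbf A$, for instance if $\mathbf Y=\mathbf V\setminus\mathbf X$, then a design is sufficient given $\mathcal P$ if and only if every exposed scope is contained in a panel.*

*Proof.* Here separating $\mathbf E$ from $\mathbf Y$ means containing $\mathbf E$, so necessity is Proposition 3. Sufficiency follows from (3) and (4), with no node summed out. ∎

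For a known diagram $\mathcal D$, take $\mathbf A=\mathtt{An}(\mathbf Y)_{\mathcal D_{\mathbf V\setminus\mathbf X}}$. Let the cells be the c-components $\mathbf S$ of $\mathcal D_{\mathbf A}$, with scopes $\mathtt{Pa}(\mathbf S)_{\mathcal D}\cap\mathbf A$, and call a cell exposed if it has a hedge in $\mathcal D$. The three facts in Section 2 give (3), and Proposition 2 replaces Proposition 3. The single-panel criterion, the min-max formula and both corollaries then hold given $\mathcal D$, with the same proofs.

## 5 Conclusion

The conditional effects studied by Jaber et al. (2019b) characterize exactly when a trial with one panel of surrogates identifies an unconditional effect. With several panels, the least cost per subject is the largest of polynomially many minimum cuts, and it is no higher for a Markov equivalence class than for its hardest member.

Our results concern identification and do not address sample size. The lower bounds choose the domains of the variables, so they do not exclude identification under added cardinality or rank assumptions. Finally, although the optimum is taken over all designs, we decide sufficiency of a *prescribed* design only when it has one panel or when $\mathbf Y=\mathbf A$.
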